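# A Single Argument for the Filters That Locate Minimal Infeasible Constraint Sets

Claude

*Autonomous unpublished manuscript*

*Chinneck and Dravnieks combined three filters into an algorithm for analyzing an infeasible linear program in nonnegative variables. Their main result is that it always isolates the functional constraints of an irreducibly inconsistent system (IIS), with enough nonnegativity constraints to complete the IIS, and that it does so for each cluster of IISs surviving the first filter. We give a short, self-contained proof, assuming exact arithmetic. The deletion and elastic filters turn out to be the same loop, so one lemma and one linear identity suffice. A separate short argument shows that every cluster survives the first filter, as those authors conjectured.*

A modeller faced with a large infeasible linear program (*LP*) needs to be shown a few constraints that conflict. The standard tools are the deletion, elastic and sensitivity filters of Chinneck and Dravnieks.[5] Their main result, stated in their Sections 6.4 and 8, is the guarantee for the integrated algorithm that interleaves all three. It is Theorem 4 below.

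Chinneck and Dravnieks analyze the filters one at a time. Their Theorem 2 treats deletion. Their Theorem 5 treats the elastic filter through two lemmas on which constraints an optimal solution stretches. Their Theorem 6, on sensitivity, is referred to Murty.[10] The interleaving is justified informally. Later developments are covered by Chinneck,[4] and generalized filters by Atlihan and Schrage.[1]

Marques-Silva and Janota[9] describe the general setting of minimal sets for a monotone property. The shortest argument we know for deletion belongs there and is folklore: a constraint needed in a set is needed in its subsets. We claim no gain over it for deletion alone. It does not cover the elastic filter, whose enforced constraints may be individually dispensable.

Belov, Lynce and Marques-Silva[3] combine deletion with the Boolean analogue of sensitivity filtering. Klotz, Rothberg and Zinchenko[8] describe a shrinking infeasible set and a growing set of known *IIS* members, with termination when the two coincide. These are the closest precedents we know for our loop.

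Reiter[11] developed the hitting-set relation between conflicts and corrections. It is used by Bacchus and Katsirelos,[2] and by Fischetti[6] in the form we need: an infeasible set contains a constraint violated by any given point.

Our approach is to mark *all* the constraints that a trial point violates, whether or not each is indispensable. Deletion and elastic filtering then become one routine. A single lemma gives termination of both, minimality for deletion, and the bound on elastic iterations. The first two hold however sensitivity filtering is interleaved, and the lemmas on stretched constraints are no longer needed.

Sections 1–4 contain the definitions and the complete proof. Section 5, on which that proof does not depend, settles Conjecture 9 of [5]. Section 6 shows that the algorithm can report superfluous nonnegativity constraints, so the guarantee cannot be read as excluding them.

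## 1. Irreducibly Inconsistent Systems

The model has finitely many functional constraints, or *rows*, of the form $a_ix\le b_i$, $a_ix=b_i$ or $a_ix\ge b_i$. It also has the *bounds* $x_j\ge0$ for $j=1,\dots,n$. All computations are exact.

DEFINITION. A set of rows and bounds is *inconsistent* if no $x\in\mathbb R^n$ satisfies it. An *IIS* is a minimal inconsistent set, and its rows form an *IISF*.

DEFINITION. A set of rows is *feasible* if some $x\ge0$ satisfies it, and *infeasible* otherwise. Thus the empty set is feasible, and a set of rows is infeasible exactly when it contains an *IISF*.

DEFINITION. Join two *IIS*s when they share a constraint. The connected components of the resulting graph are the *clusters*.

## 2. Sensitivity Filtering

The phase 1 and elastic *LP*s for a set of rows have a common form, which we call an *auxiliary LP*:

$$\text{minimize } cu\quad\text{subject to}\quad Ax+Du=b,\quad x\ge0,\ u\ge0 .$$

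Each variable in $u$ occurs in one row, with coefficient $\pm1$. Every inequality has its slack variable, of cost zero. The remaining variables in $u$ are artificial or elastic, and have nonnegative costs.

An optimal tableau supplies shadow prices $p$, the value $Z=pb$, and nonnegative reduced costs. The reduced costs of $x$ are $d=-pA$. Those of the slacks show that $p_i\le0$ on $\le$ rows and $p_i\ge0$ on $\ge$ rows.

DEFINITION. $F$ is the set of rows with $p_i\ne0$, and $N$ is the set of bounds with $d_j\ne0$.

LEMMA 1 (Murty[10]). *If $Z>0$, then $F\cup N$ is inconsistent. In particular, $F$ is infeasible.*

*Proof.* Since $Z=pb$ and $d=-pA$, every $x\in\mathbb R^n$ satisfies

$$Z=\sum_{i\in F}p_i(b_i-a_ix)+\sum_{j\in N}(-d_jx_j).\tag{1}$$

If $x$ satisfied $F\cup N$, no term on the right would be positive. ∎

A *sensitivity step* uses an auxiliary *LP* with $Z>0$ and $F\subseteq Q$ to replace the current set of rows $Q$ by any set between $F$ and $Q$. This includes the enlarged set $F^+$ of [5]. By Lemma 1, the step leaves $Q$ infeasible.

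## 3. Deletion and Elastic Filtering

**The Marking Algorithm**

```
INPUT: an infeasible set Q of rows, all unmarked.
WHILE Q has an unmarked row DO:
   Choose a proper subset T of Q containing all marked rows of Q.
   IF T is infeasible THEN set Q = T.
   ELSE take x ≥ 0 satisfying T, and mark the rows of Q
        that x violates. Call this set of rows a block.
OUTPUT: Q.
```

Sensitivity steps may be inserted before, between or after the passes. The two filters are the two extreme choices of $T$.

*The deletion filter takes $T$ as large as possible.* Here $T=Q\setminus\{q\}$ for an unmarked row $q$. The marked rows are those already tested and kept.

*The elastic filter takes $T$ as small as possible.* Here $T$ is the set of marked rows of $Q$, called "enforced" in [5]. The point $x$ comes from the elastic *LP*, which minimizes the total violation of the other rows subject to $T$ and $x\ge0$. That *LP* has an optimum exactly when $T$ is feasible, and the rows it stretches are those that $x$ violates.

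The elastic filter of [5] ends with a phase 1 *LP* showing that $T$ is infeasible, even if $T=Q$ already. This *LP* also permits a sensitivity step on $T$: any row still elastic has cost-free columns of both signs, hence price zero, so $F\subseteq T$.

### 3.1. Theorems and Discussion

LEMMA 2. *The marking algorithm halts with an infeasible subset of its input. The blocks are disjoint, and each block meets every infeasible subset of the set $Q$ from which it was taken.*

*Proof.* The set $Q$ is only ever replaced by an infeasible subset. A point $x\ge0$ violates a row of every infeasible subset of $Q$, so its block meets every such subset, and in particular is nonempty. The block avoids $T$, so its rows were unmarked. Hence the blocks are disjoint, and every pass reduces the number of unmarked rows in $Q$. ∎

THEOREM 3. *On infeasible input, with or without sensitivity steps, the elastic filter returns an infeasible subset and the deletion filter returns a minimal infeasible subset.*

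*Proof.* Only minimality remains to be shown. Every output row is marked, and under deletion every block is a single row. By Lemma 2, an infeasible subset of the output meets every block, so it is the whole output. ∎

The deletion output therefore contains exactly one *IISF*, namely itself, and the elastic output contains at least one. On feasible input the first elastic *LP* has value zero and nothing is output. These statements are Theorems 2 and 5 of [5].

### 3.2. Time Complexity

The counts in [5] follow from the same lemma. On $m$ rows, the deletion filter makes at most $m$ tests. For the elastic filter without sensitivity steps, every block is taken from the full input. If the smallest *IISF* in the input has $s$ rows, at most $s$ disjoint blocks can meet it. Thus at most $s$ feasible elastic *LP*s are solved, followed by one infeasible one.

## 4. The Integrated Filtering Algorithm

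Let $F_0$ and $N_0$ be the sets $F$ and $N$ from the phase 1 *LP* of the whole model. In our notation, the algorithm of [5, Section 6.4] is as follows.

**The Integrated Algorithm**

```
INPUT: a pool P of rows of the model, containing F0.
REPEAT:
   1. Set Q = P and apply a sensitivity step.
      Optionally apply the elastic filter, with sensitivity steps.
   2. Apply the deletion filter, with sensitivity steps.
      Obtain N from the phase 1 LP of the resulting Q.
      Report Q ∪ N.
   3. Set P = P \ Q.
UNTIL P is feasible.
```

THEOREM 4. *For every infeasible model, the integrated algorithm halts and makes at least one report. Each report $Q\cup N$ contains an IIS, and every IIS in it has exactly the rows $Q$. Every cluster with an IIS in $F_0\cup N_0$ has an IIS in some report.*

*Proof.* Every round starts with $P$ infeasible, the first by Lemma 1. By Theorem 3, the round produces a minimal infeasible $Q\subseteq P$. As $Q$ is nonempty, $P$ shrinks and the algorithm halts.

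By Lemma 1, $Q\cup N$ contains an *IIS*. The rows of any such *IIS* form an infeasible subset of $Q$, so they are all of $Q$.

Finally, let $I\subseteq F_0\cup N_0$ be an *IIS*. Its rows start in the pool and the final pool is feasible, so one of them is removed as part of some $Q$. An *IIS* in that report shares this row with $I$, and so lies in the same cluster. ∎

## 5. Reaching Every Cluster

Conjecture 9 of [5] asserts that $F_0\cup N_0$ contains an *IIS* from every cluster. We derive this from (1), using the link between *IIS*s and minimal linear dependences found in van Loon[13] and in Gleeson and Ryan.[7] We know of no earlier proof of the conjecture, but make no claim of priority.

We need Carathéodory's theorem for cones:[12] a nonnegative combination of finitely many vectors in $\mathbb R^n$ is a positive combination of a linearly independent, possibly empty, subfamily of them.

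THEOREM 5. *Let $(x^*,u^*)$ be the solution in an optimal tableau of an auxiliary LP whose artificial and elastic variables all have positive cost. Every row of that LP violated by $x^*$ belongs to an IIS contained in $F\cup N$.*

*Proof.* For $k\in F\cup N$, let $h_k(x)$ be the corresponding term of (1), and let $g_k$ be its gradient. If $x$ satisfies constraint $k$, then $h_k(x)\le0$. If $h_k(x)=0$, then $x$ satisfies constraint $k$ with equality.

A variable with positive value has zero reduced cost. Hence $d_jx_j^*=0$ for every $j$, and for every row $i$,

$$p_i(b_i-a_ix^*)=p_i(Du^*)_i=\sum_{l:\ u_l\text{ occurs in row }i}c_lu_l^* .$$

So $h_k(x^*)\ge0$ for all $k$. A row $r$ violated by $x^*$ has a positive artificial or elastic variable, so $r\in F$ and $h_r(x^*)>0$.

By (1), $-g_r$ is the sum of the other gradients. Carathéodory's theorem gives $-g_r=\sum_{k\in K}w_kg_k$, where $K\subseteq(F\cup N)\setminus\{r\}$, all $w_k>0$, and the gradients indexed by $K$ are independent. The function $h_r+\sum_{k\in K}w_kh_k$ is constant, and it is positive at $x^*$. Therefore $K\cup\{r\}$ is inconsistent.

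Up to scale, the gradients indexed by $K\cup\{r\}$ satisfy only one linear relation, and it involves all of them. On any proper subset they are therefore independent, so the equations $h_k(x)=0$ on that subset have a common solution. Thus $K\cup\{r\}$ is an *IIS*. ∎

COROLLARY 6. *For every infeasible model, each cluster has an IIS in $F_0\cup N_0$, and hence an IIS in some report of the integrated algorithm.*

*Proof.* The phase 1 point $x^*\ge0$ violates a row of any given *IIS*. By Theorem 5, that row also lies in an *IIS* within $F_0\cup N_0$, necessarily of the same cluster. Now apply Theorem 4. ∎

The same argument applies to $F\cup N$ from the optimal tableau of an elastic *LP* for the whole model. Theorem 5 also shows that the elastic filter enforces only rows belonging to *IIS*s, which is Lemma 3 of [5].

## 6. Example: A Superfluous Bound

Consider the two rows

1: $-2x_1-2x_2\ge0$

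2: $x_1\ge1$

Together they form a minimal infeasible set $Q$. Give each a slack and an artificial variable of cost 1. The basis of artificial variables is optimal, with $p=(1,1)$, $d=(1,2)$ and $Z=1$. Both bounds are therefore reported.

Every *IIS* contains row 2, because the origin satisfies all the other constraints. Row 2 implies $x_1\ge0$, so that bound is in no *IIS*. Thus a report need not be an *IIS*, or even a union of *IIS*s. In particular, Theorem 8 of [5] fails if it is taken to say that every member of $N$ lies in an *IIS*.

The remedy is the one proposed in [5, Section 2.1]: apply the deletion filter to $N$ with $Q$ held fixed. Without sensitivity steps, the proofs of Lemma 2 and Theorem 3 apply unchanged, with bounds in place of rows and the solutions of $Q$ in place of the points $x\ge0$. They yield a minimal $N'\subseteq N$ such that $Q\cup N'$ is inconsistent. An *IIS* in $Q\cup N'$ contains $Q$ by Theorem 4, and then contains $N'$ by minimality. So $Q\cup N'$ is itself an *IIS*.

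## 7. Conclusions and Future Research

The guarantee for integrated filtering rests on two facts. Identity (1) allows rows of zero price to be discarded, and the rows violated by a point meet every infeasible set. The geometry of optimal elastic solutions is needed only for the further conclusions of Section 5.

Lemma 2 permits any test set between the elastic and deletion extremes, and any point $x\ge0$ satisfying it. Whether intermediate choices give faster filters is a question for computational study.
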